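# A Packing–Piercing Duality for Quasiconvex Dual Equilibrium Problems in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex set of finite dimension $d$, and let $F:K\times K\to\mathbf R$ be lower semicontinuous and quasiconvex in the second variable. Bianchi and Pini showed that proper quasimonotonicity characterizes the solvability of the dual equilibrium problem on every compact convex subset of $K$. We characterize the bifunctions for which, on every such subset, a bounded number of points solve the problem jointly. Let $\tau$ be the least such bound, and let $\kappa$ be the largest number of points of $K$ whose constraint sets are pairwise disjoint inside the convex hull of these points. We prove that $\kappa\leqslant\tau\leqslant\exp(c\kappa^m)$, where $c$ and $m$ depend only on $d$. No monotonicity or covering condition is assumed. An exponential loss is unavoidable: for every $k$ there is a planar example with $\kappa\leqslant 2k$ and $\tau\geqslant 2^{k-1}$. The characterization fails in infinite dimension, and also without quasiconvexity.

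**Key words:** Dual equilibrium problem, Proper quasimonotonicity, KKM maps, Piercing number, Helly-type theorems

## Introduction

Let $K$ be a nonempty convex subset of a Hausdorff topological vector space, let $F:K\times K\to\mathbf R$, and let $\triangle$ be the diagonal of $K\times K$. The dual equilibrium problem on a nonempty compact convex set $C\subseteq K$ is to find $\overline y\in C$ such that

$$F(x,\overline y)\leqslant\sup_\triangle F\qquad\forall x\in C. \tag{DEP}$$

For $F(x,y)=\phi(y)-\phi(x)$ this is the minimization of $\phi$, and for $F(x,y)=\langle T(x),y-x\rangle$ it is the Minty variational inequality. The level $\sup_\triangle F$ is the same for all $C$. The solutions are the points of $C$ common to the constraint sets

$$G(x)=\{y\in K:\ F(x,y)\leqslant\sup_\triangle F\},\qquad x\in C.$$

Note that $x\in G(x)$. Unless otherwise stated, we assume:

**(H)** $F(x,\cdot)$ is lower semicontinuous and quasiconvex for every $x\in K$.

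Each $G(x)$ is then convex and closed in $K$.

Under (H), Bianchi and Pini [3, Theorem 2.1] proved that DEP is solvable on every compact convex subset of $K$ if and only if $F-\sup_\triangle F$ is *properly quasimonotone* (pqm). This means that $G$ has the KKM property

$$\mathrm{co}(A)\subseteq\bigcup_{x\in A}G(x)\qquad\text{for every finite }A\subseteq K. \tag{KKM}$$

The terminology comes from Daniilidis and Hadjisavvas [6], and the corresponding result for operators is due to John [10]. So (KKM) cannot be weakened as long as a single point has to satisfy all the constraints. The theorem gives no information on how far from solvable the problem is when (KKM) fails.

To measure this, call $Y\subseteq C$ a *solving set* on $C$ if it is finite and

$$\sup_{x\in C}\ \min_{y\in Y}F(x,y)\leqslant\sup_\triangle F,$$

that is, if $Y$ meets $G(x)$ for every $x\in C$. Let $\tau(F)$ be the least integer such that every nonempty compact convex $C\subseteq K$ has a solving set with at most $\tau(F)$ points, with $\tau(F)=\infty$ if there is no such integer. The theorem of Bianchi and Pini describes the case $\tau(F)=1$.

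There is an obvious obstruction to small solving sets. If the sets $G(x)$, $x\in A$, are pairwise disjoint inside $\mathrm{co}(A)$, then a solving set on $\mathrm{co}(A)$ needs at least $|A|$ points. Let $\kappa(F)$ be the supremum of the sizes of such sets $A$. Our main result says that in finite dimension this obstruction alone decides whether $\tau(F)$ is finite. If (H) holds and $\dim K=d<\infty$, then

$$\kappa(F)\leqslant\tau(F)\leqslant\exp\big(c\,\kappa(F)^m\big),$$

with $c$ and $m$ depending only on $d$. We also show that, already for $d=2$, $\tau$ can be exponentially large in $\kappa$.

Geometrically, this is a piercing theorem for arbitrary convex sets whose hypothesis concerns only intersections of *pairs*. Conditions that bound the piercing number are a central theme of Helly theory (see [2, Problem 2.11]). The theorem of Alon and Kleitman [1] gives a bound when among any $p$ sets some $d+1$ meet. Hyperplanes in general position show that $d+1$ cannot be lowered. The results for pairs that we know restrict the shapes of the sets, as in Grünbaum's theorem on homothets [9] and the planar theorem in [11], or they restrict the meeting points. The closest one is due to Govindarajan and Nivasch [8], who require the pairs to meet on a fixed convex curve. Here the sets and the points $x\in G(x)$ are arbitrary, and the condition is also necessary.

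In Section 1 we relate $\kappa$ to generalized monotonicity. Section 2 contains the geometric part of the proof. In Section 3 we prove the main theorem and give the examples that show its limits.

## 1. Scattered Sets of a Bifunction

DEFINITION 1.1. A nonempty finite set $A\subseteq K$ is *scattered* if the sets $G(x)\cap\mathrm{co}(A)$, $x\in A$, are pairwise disjoint. We denote by $\kappa(F)$ the supremum of the cardinalities of the scattered sets.

REMARK 1.1. A nonempty subset of a scattered set is scattered. Hence $\kappa(F)\leqslant p$ means that among any $p+1$ points there are two whose constraint sets meet in the convex hull of the $p+1$ points.

For a nonempty finite $A\subseteq K$ put

$$U(A)=\mathrm{co}(A)\cap\bigcup_{x\in A}G(x).$$

Condition (KKM) requires $U(A)$ to be the whole of $\mathrm{co}(A)$. The number $\kappa$ only counts its components.

PROPOSITION 1.1. *Under (H), $\kappa(F)$ is the supremum, over all $A$, of the number of connected components of $U(A)$.*

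*Proof.* The sets $G(x)\cap\mathrm{co}(A)$, $x\in A$, are closed, convex and nonempty. If $A$ is scattered, they are the components of $U(A)$. For arbitrary $A$, each component of $U(A)$ contains one of these sets. Choosing one corresponding $x$ for each component gives a scattered set. ∎

Following [3, Remark 1.2], $F-\sup_\triangle F$ is *pqm along lines* if (KKM) holds for all two-point sets. Recall that $F$ is *quasimonotone* if $F(x,y)>0$ implies $F(y,x)\leqslant0$.

PROPOSITION 1.2. *Assume (H).*

i) *$\kappa(F)=1$ if and only if $F-\sup_\triangle F$ is pqm along lines.*

ii) *If $F|_\triangle=0$ and $F$ is quasimonotone, then $\kappa(F)=1$.*

iii) *If $F(x,y)=\langle T(x),y-x\rangle$, then $A$ is scattered if and only if $F(x,y)>0$ for all distinct $x,y\in A$.*

*Proof.* The traces of $G(x_1)$ and $G(x_2)$ on $[x_1,x_2]$ are closed subsegments containing $x_1$ and $x_2$, respectively. They cover the segment if and only if they meet. This gives i).

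If $F|_\triangle=0$ and $F(x,y)\leqslant0$ with $x\neq y$, then $y\in G(x)\cap G(y)$, so no scattered set contains both points. This gives ii) and the necessity in iii). If the inequalities in iii) hold, then $G(x)\cap\mathrm{co}(A)=\{x\}$ for each $x\in A$, since $F(x,\cdot)$ is affine. ∎

## 2. Piercing Convex Sets with Marked Points

The argument has three steps. First we enlarge many of the convex sets to intersections of boundedly many half-spaces, while still excluding certain prescribed points. Evaluating the defining affine functions at the marked points gives matrices of bounded rank. Next we pass to a sequence on which these matrices have rank one, up to a constant factor, on each side of the diagonal. Finally we show that, along a subsequence and inside the convex hull of its marked points, the corresponding half-spaces are nested or pairwise disjoint.

We use two known results. A set *pierces* a family if it meets every member.

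LEMMA 2.1 (Alon and Kleitman [1]; see also [11]). *For every $d$ there is $b=b(d)$ with the following property. Let $N\geqslant d+1$, and consider a finite family of nonempty compact convex subsets of $\mathbf R^d$. If among any $N$ members some $d+1$ have a common point, then the family can be pierced by at most $N^b$ points.*

In the next lemma, tuples may have repeated entries, which are counted with multiplicity.

LEMMA 2.2. i) (Centerpoint theorem; see [12, Section 1.4].) *Every $r$-tuple of points of $\mathbf R^d$ has a centerpoint: a point $z$ such that each closed half-space containing $z$ contains at least $r/(d+1)$ entries.*

ii) (Vapnik and Chervonenkis [14].) *For every $n$ and $\varepsilon>0$ there is $r$ with the following property. For each finitely supported probability measure $\mu$ on $\mathbf R^n$ there is an $r$-tuple of points of its support such that, for every open half-space $H$, the proportion of entries in $H$ differs from $\mu(H)$ by less than $\varepsilon$.*

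For the rest of the section we fix $d\geqslant1$ and put

$$n=d+1,\qquad \varepsilon=\frac1{2n},\qquad Q=n^2.$$

We let $r=r(d)$ be given by Lemma 2.2 ii). The same $r$ works in $\mathbf R^d$.

The first step uses the idea of separating by a small sample of half-spaces, which goes back to Clarkson [5] and to Brönnimann and Goodrich [4].

LEMMA 2.3. *Let $G\subseteq\mathbf R^d$ be nonempty, compact and convex, and let $Z\subseteq\mathbf R^d$ be finite. Suppose that every $r$-tuple of points of $Z$ has a centerpoint outside $G$. Then there are affine functions $f_1,\dots,f_r$, all negative on $G$, such that at each point of $Z$ at least one of them is positive.*

*Proof.* We may assume $Z\neq\emptyset$. Let $\mu$ be a probability measure on $Z$. Take an $r$-tuple as in Lemma 2.2 ii), and a centerpoint $z\notin G$ of this tuple. There is an affine $f$, negative on $G$, with $f(z)>0$. At least $r/n$ entries lie in $\{f\geqslant f(z)\}$, so

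$$\mu\{f>0\}>1/n-\varepsilon=\varepsilon .$$

As $f$ ranges over the affine functions negative on $G$, only finitely many sets $Z\cap\{f>0\}$ occur. Let $\Phi$ contain one function for each of them. By the minimax theorem for matrix games, there is a probability measure $\pi$ on $\Phi$ such that

$$\pi\{f\in\Phi: f(y)>0\}\geqslant\varepsilon\qquad\forall y\in Z.$$

The affine functions on $\mathbf R^d$ form a copy of $\mathbf R^n$, in which $\{f:f(y)>0\}$ is an open half-space. Lemma 2.2 ii), applied to $\pi$, gives $f_1,\dots,f_r$. ∎

DEFINITION 2.1. A square matrix $(a_{ij})$ with linearly ordered indices is *regular* if all entries above the diagonal have one sign, all entries below the diagonal have one sign, and there are positive numbers $\alpha_i,\beta_i,\gamma_i,\delta_i$ such that

$$\alpha_i\beta_j\leqslant|a_{ij}|\leqslant Q\alpha_i\beta_j\quad(i<j),\qquad\quad \gamma_i\delta_j\leqslant|a_{ij}|\leqslant Q\gamma_i\delta_j\quad(i>j).$$

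Regularity passes to principal submatrices. The next lemma is in the spirit of Pór's theorem on rapidly growing subsequences of vector sequences [13], whose proof applies the hypergraph Ramsey theorem repeatedly. We ask for less structure, and pay only one exponential. The shrinking reservoir in the proof is a device of Erdős and Rado [7].

LEMMA 2.4. *There are integers $L$ and $m$, depending only on $d$, with the following property. Let $T\geqslant1$ be an integer, and consider $r$ matrices indexed by $S\times S$, each of rank at most $n$ and without zero entries. If $S$ is finite and $|S|\geqslant L^{T^m}$, then there is a sequence of $T$ distinct indices on which all the matrices, taken in the order of the sequence, are regular.*

*Proof.* Add the transposes to the list. It is then enough to obtain the conditions above the diagonal for $2r$ matrices. Call two indices $h,h'$ *proportional on* $J\subseteq S$ if, for each matrix, the ratio $|a_{h'j}|/|a_{hj}|$ varies by a factor of at most $Q$ as $j$ runs over $J$.

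By Ramsey's theorem, choose $m$ so that every coloring of the pairs of an $m$-set with $2r$ colors has a monochromatic subset of size $n+1$.

*Claim.* There is an integer $L_0=L_0(d)$ such that, for any $m$ distinct indices and any $J\subseteq S$, two of these indices are proportional on some $J'\subseteq J$ with $|J'|\geqslant|J|/L_0$.

For each matrix and each $(n+1)$-subset $B$ of the $m$ indices, fix a nontrivial relation between the rows,

$$\sum_{h\in B}\xi_h a_{hj}=0\qquad\forall j\in S.$$

Fix $j$. The largest of the numbers $|\xi_ha_{hj}|$ is positive and does not exceed the sum of the other $n$. So $B$ contains distinct $h,h'$ with $\xi_h\xi_{h'}\ne0$ and

$$\frac1n\leqslant\frac{|\xi_{h'}a_{h'j}|}{|\xi_ha_{hj}|}\leqslant n. \tag{2.1}$$

Say that a pair is *matched* at $j$ in a given matrix if (2.1) holds for some $B$ containing the pair. Some pair is matched at $j$ in all $2r$ matrices. Otherwise we could color each pair by a matrix in which it is not matched, and a monochromatic $(n+1)$-set would contradict (2.1).

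For each $j\in J$ record such a pair, together with the $2r$ sets $B$ involved. The number of possible records depends only on $d$. On the set of all $j$ with a given record, the recorded pair is proportional, by (2.1). This proves the claim. We may assume $L_0\geqslant2^{2r+1}$.

We now maintain a list of at most $m$ nonempty sequences $O_1,O_2,\dots$ and a reservoir $J\subseteq S$, all pairwise disjoint. The first element of a sequence is its *leader*. We preserve the following property.

(∗) Each element $h$ of a sequence is proportional to its leader on the union of three sets: the elements after $h$ in that sequence, the elements of all later sequences, and $J$.

Initially the list is empty and $J=S$. There are two kinds of step.

(a) If there are fewer than $m$ sequences, remove an element $h$ from $J$ and put the one-term sequence $(h)$ at the end of the list. Then replace $J$ by a largest subset on which, in each matrix, the sign of $a_{hj}$ does not depend on $j$.

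(b) If there are $m$ sequences, the claim gives $u<v$ such that the leaders of $O_u$ and $O_v$ are proportional on a set $J'$. Append the leader of $O_v$ to $O_u$, delete all the sequences after $O_u$, and replace $J$ by $J'$.

Both steps preserve (∗). For an element that stays in its place, the union in (∗) gains no new member. A new leader is proportional to itself. For the element appended in (b), the union is $J'$.

Moreover, each sequence lists its elements in the order in which they left the reservoir. Indeed, in (b) the sequence $O_v$ was opened after the last change of $O_u$.

Put $T'=4^rT$. Every step increases the vector $(|O_1|,\dots,|O_m|)$ lexicographically, where absent sequences have length $0$. Hence some sequence reaches length $T'$ within $(T')^m$ steps. As long as $|J|\geqslant2$, a step divides $|J|$ by at most $L_0$. So the process can run that long if $|S|\geqslant L_0^{(T')^m}$. This is our hypothesis with $L=L_0^{4^{rm}}$.

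Let $h_1,\dots,h_{T'}$ be the resulting sequence. For a given matrix put $\beta_j=|a_{h_1h_j}|$. By (∗) there are $\alpha_i>0$ with

$$\alpha_i\beta_j\leqslant|a_{h_ih_j}|\leqslant Q\alpha_i\beta_j\qquad(i<j).$$

By (a), the sign of $a_{h_ih_j}$ for $i<j$ depends only on $i$. At least $T$ values of $i$ have the same $2r$ signs, and we keep $T$ of these. ∎

LEMMA 2.5. *Let $w=6(2Q^3+1)^n$. Every regular matrix of order $T$, with rank at most $n$ and negative diagonal, has a principal submatrix $a$ of order at least $T/w$ with the following property:*

(B) *if $s<i<t$, and a vector $\lambda\geqslant0$ satisfies $(a\lambda)_s<0$ and $(a\lambda)_t<0$, then $(a\lambda)_i<0$.*

*Proof.* If all entries are negative, the whole matrix satisfies (B). Assume therefore that the entries are positive on at least one side of the diagonal. Put

$$D_i=\max\{|a_{ii}|,\ \alpha_i\beta_i,\ \gamma_i\delta_i\},\qquad p_i=\frac{\alpha_i\delta_i}{D_i},\qquad q_i=\frac{D_i}{\beta_i\gamma_i}.$$

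Write $s\prec t$ if $s<t$ and $p_s\geqslant Q^2q_t$. Since $p_i\leqslant q_i$, this is a strict partial order. Reversing the order of the indices exchanges $(\alpha,\beta)$ with $(\gamma,\delta)$ and replaces $(p,q)$ by $(1/q,1/p)$. It therefore preserves chains and antichains.

*Step 1: every antichain has at most $w$ elements.* Split an antichain into three classes, according to a term that attains $D_i$. For each class we multiply the rows and columns of its principal submatrix by positive factors, so that:

- all entries have absolute value at most $Q^3$;
- any two nonconsecutive rows differ by at least $1$ in some column.

Taking every second row then gives a $1$-separated set in a ball of radius $Q^3$ of a normed space of dimension at most $n$. By comparison of volumes, such a set has at most $(2Q^3+1)^n$ elements, and the bound $w$ follows. In the three cases below, all indices belong to the class considered.

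*Class $D_i=|a_{ii}|$.* Let $\theta_t=\max_{s\leqslant t}p_s$. This is nondecreasing in $t$, and $p_t\leqslant\theta_t\leqslant Q^2q_t$ because we are in an antichain. Multiply row $i$ by $u_i$ and column $i$ by $v_i$, where

$$u_i=\min\Big\{\frac1{\gamma_i},\frac{\theta_i}{\alpha_i}\Big\},\qquad v_i=\frac1{D_iu_i}.$$

Then $u_i\gamma_i\leqslant1$ and $u_i\alpha_i\leqslant\theta_i$, while

$$v_i\delta_i=\max\Big\{\frac{\gamma_i\delta_i}{D_i},\frac{p_i}{\theta_i}\Big\}\leqslant1,\qquad v_i\beta_i=\max\Big\{\frac1{q_i},\frac{\alpha_i\beta_i}{D_i\theta_i}\Big\}\leqslant\frac{Q^2}{\theta_i}.$$

For $s<t$, the new entries in positions $(s,t)$ and $(t,s)$ have absolute values at most $Q^3\theta_s/\theta_t\leqslant Q^3$ and $Q$, respectively. One of them is positive, and the diagonal entries equal $-1$. So rows $s$ and $t$ differ by at least $1$ in column $t$ or in column $s$.

*Class $D_i=\alpha_i\beta_i$.* For $s<t$, the inequality $p_s<Q^2q_t$ reads $\gamma_t\delta_s<Q^2\alpha_t\beta_s$. Divide each $a_{ij}$ by $\alpha_i\beta_j$. The new absolute values lie in $[1,Q]$ above the diagonal, are at most $1$ on it, and are at most $Q^3$ below it. If the upper entries are positive, rows $s<t$ differ by at least $1$ in column $t$. Otherwise the upper entries are negative and the lower ones positive. Then the two rows differ by at least $1$ in any column $j$ with $s<j<t$.

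*Class $D_i=\gamma_i\delta_i$.* Reverse the order and use the previous case.

By Dilworth's theorem there is now a chain with at least $T/w$ elements.

*Step 2: every chain satisfies* (B). Suppose first that all off-diagonal entries are positive. For $s\prec t$,

$$a_{st}a_{ts}\geqslant\alpha_s\beta_t\gamma_t\delta_s=\frac{p_s}{q_t}D_sD_t\geqslant|a_{ss}||a_{tt}|. \tag{2.2}$$

The hypotheses of (B) would give $\lambda_ta_{st}<\lambda_s|a_{ss}|$ and $\lambda_sa_{ts}<\lambda_t|a_{tt}|$. Then $\lambda_s,\lambda_t>0$, and the product of these inequalities contradicts (2.2). So (B) holds vacuously.

Suppose next that the upper entries are positive and the lower ones negative. Let $s\prec i$, and put $\rho=Q\alpha_i/\alpha_s$. From $p_s\geqslant Q^2q_i\geqslant Q^2\alpha_i/\gamma_i$ we get

$$\rho\leqslant\frac{\gamma_i\delta_s}{QD_s}.$$

We check that $a_{ij}\leqslant\rho a_{sj}$ for every $j$.

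- If $j>i$, then $a_{ij}\leqslant Q\alpha_i\beta_j=\rho\alpha_s\beta_j\leqslant\rho a_{sj}$.
- If $s<j\leqslant i$, then $a_{ij}<0<\rho a_{sj}$.
- If $j=s$, both entries are negative, and $\rho|a_{ss}|\leqslant\gamma_i\delta_s\leqslant|a_{is}|$.
- If $j<s$, both entries are negative, and $\rho|a_{sj}|\leqslant(\gamma_s\delta_s/D_s)\gamma_i\delta_j\leqslant|a_{ij}|$.

Hence $(a\lambda)_i\leqslant\rho(a\lambda)_s<0$. The remaining sign pattern follows by reversing the order. ∎

We can now prove the geometric form of the main result.

THEOREM 2.1. *For every $d\geqslant1$ there are $c$ and $m$ with the following property. Let $p\geqslant1$ be an integer, let $(G_i)_{i\in I}$ be a finite family of compact convex subsets of $\mathbf R^d$, and let $x_i\in G_i$. Suppose that every $A\subseteq I$ with $|A|=p+1$ contains distinct $s,t$ such that*

$$G_s\cap G_t\cap\mathrm{co}\{x_j:j\in A\}\neq\emptyset. \tag{2.3}$$

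*Then the family can be pierced by at most $\exp(cp^m)$ points.*

*Proof.* With the constants of the preceding lemmas, put

$$T=(2p+1)w^r,\qquad M=L^{T^m},\qquad R=r(d+3),\qquad N=(d+1)M^{R+1}+1.$$

We show that among any $N$ of the sets some $d+1$ have a common point. Lemma 2.1 then gives a piercing set of size at most $N^b\leqslant\exp(cp^m)$, for a suitable $c=c(d)$.

Suppose, on the contrary, that $I_0\subseteq I$ has $N$ elements and that every point lies in at most $d$ of the sets $G_i$, $i\in I_0$.

Call a tuple $u=(s,t,j_0,\dots,j_d)\in I_0^{d+3}$ *admissible* if $s\neq t$ and the set

$$G_s\cap G_t\cap\mathrm{co}\{x_{j_0},\dots,x_{j_d}\}$$

is nonempty. In that case fix a point $y(u)$ in this set. For admissible $u_1,\dots,u_r$, fix a centerpoint $z(u_1,\dots,u_r)$ of $(y(u_1),\dots,y(u_r))$. Thus $z$ is a function defined on a subset of $I_0^R$.

Draw $M$ indices from $I_0$, independently and uniformly. Fix one draw, and an $R$-tuple of the other draws, with repetitions allowed. By independence, the probability that $z$ is defined at this $R$-tuple and belongs to the set indexed by the fixed draw is at most $d/N$. There are at most $M^{R+1}$ such events. The probability that two draws coincide is at most $M^2/N$. Since $dM^{R+1}+M^2<N$, there is a set $S\subseteq I_0$ with $|S|=M$ such that

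$$z(u_1,\dots,u_r)\notin G_i \tag{2.4}$$

whenever $i\in S$ and the admissible tuples $u_1,\dots,u_r$ have all their entries in $S\setminus\{i\}$.

For $i\in S$, let $Z_i$ consist of the points $y(u)$ with $u$ admissible and all entries in $S\setminus\{i\}$. By (2.4), Lemma 2.3 applies to $G_i$ and $Z_i$. It gives affine functions $f_{i,1},\dots,f_{i,r}$, negative on $G_i$, such that

$$\max_{1\leqslant l\leqslant r} f_{i,l}(y)>0\qquad\forall y\in Z_i. \tag{2.5}$$

Since $G_i$ is compact and $Z_i$ is finite, we may add small constants so that also $f_{i,l}(x_j)\neq0$ for all $j\in S$.

For each $l$, the matrix $(f_{i,l}(x_j))_{i,j\in S}$ has rank at most $n$ and no zero entries. Its diagonal is negative because $x_i\in G_i$. Apply Lemma 2.4 to these $r$ matrices, and then Lemma 2.5 to each of them in turn. Both regularity and (B) pass to principal submatrices. We obtain a sequence of $2p+1$ distinct indices on which all $r$ matrices satisfy (B).

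Let $A$ consist of the $p+1$ indices in odd positions. By (2.3) and Carathéodory's theorem, there is an admissible $u=(s,t,j_0,\dots,j_d)$ with entries in $A$. Choose an index $i$ in an even position between $s$ and $t$. Then $y=y(u)$ belongs to $Z_i$.

Write $y=\sum_{j\in A}\lambda_jx_j$ as a convex combination. Since $y\in G_s\cap G_t$, we have $f_{s,l}(y)<0$ and $f_{t,l}(y)<0$ for every $l$. The functions are affine, so (B) gives $f_{i,l}(y)<0$ for every $l$. This contradicts (2.5). ∎

## 3. Dual Equilibrium Problems with Bounded Solving Sets

The three conditions of the next theorem correspond to those of [3, Theorem 2.1]. There, $U(A)$ is all of $\mathrm{co}(A)$, all the sets $G(x)$ with $x\in A$ meet in $\mathrm{co}(A)$, and a single point solves DEP.

THEOREM 3.1. *Let $K$ be a convex set of finite dimension $d$, and let $F:K\times K\to\mathbf R$ be lower semicontinuous and quasiconvex in the second variable. The following conditions are equivalent:*

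i) *the number of connected components of $U(A)$ is bounded, as $A$ ranges over the finite subsets of $K$;*

ii) *there is $p$ such that every set $A$ of $p+1$ points of $K$ contains distinct $x,x'$ with $G(x)\cap G(x')\cap\mathrm{co}(A)\neq\emptyset$;*

iii) *there is $q$ such that DEP has a solving set of at most $q$ points on every nonempty compact convex subset of $K$.*

*More precisely, with $c$ and $m$ depending only on $d$,*

$$\kappa(F)\leqslant\tau(F)\leqslant\exp\big(c\,\kappa(F)^m\big). \tag{3.1}$$

*Proof.* By Proposition 1.1 and Remark 1.1, each of i) and ii) says that $\kappa(F)<\infty$. Condition iii) says that $\tau(F)<\infty$. So it suffices to prove (3.1).

If $A$ is scattered, a solving set on $\mathrm{co}(A)$ meets $|A|$ pairwise disjoint sets. This gives the first inequality.

For the second, we may assume $d\geqslant1$ and $p=\kappa(F)<\infty$. Identify the affine hull of $K$ with $\mathbf R^d$. Put $q=\lfloor\exp(cp^m)\rfloor$, and let $C\subseteq K$ be nonempty, compact and convex. For $x\in C$ consider the closed set

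$$E_x=\{(y_1,\dots,y_q)\in C^q:\ y_l\in G(x)\text{ for some }l\}.$$

Given finitely many distinct points $x_i\in C$, the sets $G_i=G(x_i)\cap C$ satisfy the hypotheses of Theorem 2.1. They can therefore be pierced by at most $q$ points, which may be taken in $C$. Thus the sets $E_x$ have the finite intersection property. By compactness of $C^q$ they have a common element, whose entries form a solving set on $C$. ∎

The theorem yields a minimax inequality in which nothing is assumed about the first variable.

COROLLARY 3.1. *Let $K$ be compact and convex of finite dimension $d$, and assume (H). For every integer $p\geqslant1$ there is a set $Y\subseteq K$ with at most $\exp(cp^m)$ points such that*

$$\sup_{x\in K}\min_{y\in Y}F(x,y)\ \leqslant\ \sup_{x_0,\dots,x_p\in K}\ \ \min_{i<j}\ \ \min_{y\in\mathrm{co}\{x_0,\dots,x_p\}}\max\{F(x_i,y),F(x_j,y)\}.$$

*Proof.* Let $\sigma$ be the right-hand side, which we may assume finite. Taking all $x_i$ equal shows that $\sigma\geqslant\sup_\triangle F$. The bifunction $F'=\max\{F,\sigma\}$ satisfies (H), with $\sup_\triangle F'=\sigma$ and $\kappa(F')\leqslant p$. Apply Theorem 3.1 to $F'$. ∎

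By Proposition 1.2, the case $\kappa(F)=1$ of Theorem 3.1 includes proper quasimonotonicity along lines, and quasimonotonicity with $F|_\triangle=0$. In these cases $\tau(F)$ is bounded in terms of $d$ alone.

The bound in Lemma 2.1 is polynomial, and one might expect the same in (3.1). This is false already in the plane.

THEOREM 3.2. *For every $k\geqslant1$ there are a compact convex set $K\subseteq\mathbf R^2$ and a bifunction $F$ on $K\times K$, continuous and convex in the second variable, such that $F|_\triangle=0$, any two of the sets $G(x)$ meet, and*

$$\kappa(F)\leqslant2k,\qquad\tau(F)\geqslant2^{k-1}.$$

*Proof.* Let $\Gamma=\{(t,t^2):0<t<1\}$. Call a line *steep* if it is vertical or its slope exceeds $2$ in absolute value. A steep line through $x\in\Gamma$ strictly separates the two arcs of $\Gamma\setminus\{x\}$. Hence, if $x'$ and $x''$ lie on different arcs, all points of the line that are above the parabola and close enough to $x$ are interior to the triangle $x'xx''$.

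By induction on $k\geqslant 0$ we construct points $x_\sigma\in\Gamma$, indexed by the words $\sigma\in\{0,1\}^k$ and placed from left to right in lexicographic order, and steep lines $\ell_\sigma$ through $x_\sigma$, such that:

(a) any two of the lines meet in exactly one point, and no three are concurrent;

(b) if $\eta<\sigma<\sigma'<\zeta$, and neither $\eta$ nor $\zeta$ begins with the longest common prefix of $\sigma$ and $\sigma'$, then the point $\ell_\sigma\cap\ell_{\sigma'}$ is interior to $\mathrm{co}\{x_\eta,x_\sigma,x_{\sigma'},x_\zeta\}$.

For $k=0$ take one point and a vertical line. Given the configuration for $k$, choose for each $\sigma$ a point $z_\sigma\in\ell_\sigma\setminus\{x_\sigma\}$ that lies on no other line and is interior to every triangle $x_\eta x_\sigma x_\zeta$ with $\eta<\sigma<\zeta$. Put $x_{\sigma0}=x_\sigma$ and $\ell_{\sigma0}=\ell_\sigma$. Take $x_{\sigma1}\in\Gamma$ slightly to the right of $x_\sigma$, and let $\ell_{\sigma1}$ join $x_{\sigma1}$ to $z_\sigma$. We call $\sigma$ the parent of $\sigma0$ and $\sigma1$.

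As $x_{\sigma1}\to x_\sigma$, the line $\ell_{\sigma1}$ tends to $\ell_\sigma$. So if all displacements are small enough, the new lines are steep, and (a) persists for lines with distinct parents. The two lines with parent $\sigma$ meet exactly at $z_\sigma$, which stays off all the other lines. This proves (a).

In (b), if the two middle words have distinct parents, then the four parents satisfy the hypothesis of (b), and the conclusion persists by continuity. If the middle words are $\sigma0$ and $\sigma1$, then the parents of $\eta$ and $\zeta$ lie strictly on either side of $\sigma$, and $z_\sigma$ remains interior to the triangle $x_\eta x_{\sigma0}x_\zeta$. The induction is complete.

Let $K$ be a closed disk containing all the points $x_\sigma$ and all the crossings of the lines. Define

$$F(x,y)=\begin{cases}\mathrm{dist}(y,\ell_\sigma)&\text{if }x=x_\sigma,\\ 0&\text{otherwise.}\end{cases}$$

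Then $G(x_\sigma)=\ell_\sigma\cap K$, and $G(x)=K$ for all other $x$. Any two of these sets meet. A solving set on $K$ meets $2^k$ lines, no three concurrent, so $\tau(F)\geqslant2^{k-1}$.

A scattered set with at least two elements consists of points $x_\sigma$, and we identify it with a set $A$ of words. Let $\sigma<\sigma'$ be consecutive in $A$, with longest common prefix $\pi$. By (b), $\pi$ is a proper prefix of $\min A$ or of $\max A$. There are at most $2k-1$ such prefixes. Each of them arises from at most one consecutive pair, since $\sigma$ is the last word of $A$ that begins with $\pi0$. Hence $|A|\leqslant2k$. ∎

REMARK 3.1. For each fixed $d\geqslant2$, let $\tau_d(p)$ be the largest value of $\tau(F)$ under (H), with $\dim K\leqslant d$ and $\kappa(F)\leqslant p$. Theorems 3.1 and 3.2 give

$$2^{\lfloor p/2\rfloor-1}\leqslant\tau_d(p)\leqslant\exp(cp^m).$$

We do not know whether one can take $m=1$, and we have not tried to optimize the dependence on $d$. The next example shows that this dependence is at least exponential, and that finite dimension is essential.

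EXAMPLE: Let $K=\{y\in[0,1]^{\mathbf N}:\sum_iy_i\leqslant1\}$, which is compact and convex in the product topology, and let

$$F(x,y)=\sup_i\max\{0,\ x_i-2y_i\}.$$

Then (H) holds, $F|_\triangle=0$, and $G(x)=\{y\in K:y\geqslant x/2\}$. The midpoint of $x$ and $x'$ lies in $G(x)\cap G(x')$, so $\kappa(F)=1$. A point of $K$ belongs to $G(e_i)$ for at most two unit vectors $e_i$. Hence there is no solving set on $K$.

Now restrict $F$ to the simplex $\mathrm{co}\{e_1,\dots,e_{d+1}\}$, with $d\geqslant3$, and put $s=\lfloor(d+1)/4\rfloor$. Consider the $\binom{d+1}{s}$ points $x$ that have $s$ coordinates equal to $1/s$. A point $y$ has at most $2s$ coordinates that are at least $1/(2s)$, so it lies in $G(x)$ for at most $\binom{2s}{s}$ of these $x$. Thus, in dimension $d$, we have $\kappa=1$ and

$$\tau\geqslant\binom{d+1}{s}\Big/\binom{2s}{s}\geqslant2^{\lfloor(d+1)/4\rfloor}.$$

Finally, quasiconvexity cannot be dropped from Theorem 3.1.

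COUNTEREXAMPLE: Let $K$ be a closed disk. Choose inductively distinct points $x_1,x_2,\dots$ on its boundary so that no three of the chords $[x_i,x_j]$ pass through one interior point. Put

$$S_j=\bigcup_{i\leqslant j}[x_i,x_j].$$

Let $F(x_j,y)=\mathrm{dist}(y,S_j)$, and let $F(x,y)=0$ for all other $x$. Then $F(x,\cdot)$ is continuous, $F|_\triangle=0$, and each $G(x)$ is compact and star-shaped with respect to $x$. For any two points, one belongs to the constraint set of the other, so $\kappa(F)=1$.

Choose the points so that, in addition, they converge monotonically along an arc, and consider, for given $N$, the subproblem on $K$ in which each $S_j$ is replaced by the closure $S_j'$ of $\bigcup_i[x_j,(x_i+x_j)/2]$. Call the resulting bifunction $F'$. The genericity condition can also be imposed on the chords to the limit point, by fixing that point first. Each $S_j'$ is then compact and consists of halves of chords issuing from $x_j$. The midpoint of $[x_i,x_j]$ lies in $S_i'\cap S_j'$, so again $\kappa(F')=1$. A boundary point of $K$ lies in at most one $S_j'$. An interior point lies on at most two chords, hence in at most four of the $S_j'$. Meeting $S_1',\dots,S_N'$ therefore takes at least $N/4$ points. Since $N$ is arbitrary, $F'$ has no solving set on $K$.
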